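# Quantum capacity of flagged amplitude damping channels near the noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy channel stops carrying quantum information at a threshold, and superadditivity makes it hard to say how fast the capacity vanishes there. We ask this question for the flagged mixtures of Smith and Wu, which apply qubit amplitude damping of strength $\eta$ with probability $p$ and of strength $\gamma$ otherwise. We fix $0<\eta<\frac12<\gamma\le1$ and let $p$ exceed its threshold, which is explicit, by a small amount $\delta$.

For $\gamma+\eta>1$, we prove that the unassisted quantum capacity is $A\delta^{3/2}+O(\delta^2)$ and determine $A$, although the one-letter coherent information is exponentially small in $1/\delta$. For $\gamma+\eta<1$, we prove that the capacity lies between $\delta^C$ and $C\delta^3$, with $C$ depending on $\gamma$ and $\eta$, although the coherent information vanishes for all block lengths up to a constant times $\ln(1/\delta)$. The exact exponent in this second region remains open. The lower bound there comes from a new code, a superposition of paths in a layered graph, which turns a suitable log-singularity into an erasure channel at polynomial cost.

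## I. Introduction

The quantum capacity of a channel $\mathcal N$ is the best rate at which it transmits quantum information reliably. By the Lloyd–Shor–Devetak theorem [2],
$$\mathcal Q(\mathcal N)=\sup_n\frac1n\mathcal Q^{(1)}(\mathcal N^{\otimes n}),$$
where $\mathcal Q^{(1)}$ is the maximal coherent information. The regularization matters most for very noisy channels. Entangled inputs can move the noise threshold [3], and arbitrarily many uses may be needed to detect a positive capacity [4], even for qubit depolarizing channels [5].

Even when a threshold is known, the size of the capacity next to it is a separate problem. Siddhu's log-singularity argument [6] often proves positivity, but at distance $\delta$ from its point of failure it guarantees only a rate $e^{-O(1/\delta)}$. For amplitude damping followed by erasure, Siddhu and Griffiths [7] found exponentially small rates with both one and two letters. Ahmed et al. [8] enlarged the known regions of positive capacity through a Gaussian limit of symmetric codes. Orders of growth at an antidegradability threshold were obtained in [9], for mixtures of erasure with channels whose environment observes a fixed basis.

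Smith and Wu [1] studied the flagged mixture
$$\Phi_{p,\gamma,\eta}=(1-p)\,|0\rangle\langle0|\otimes\mathcal A_\gamma+p\,|1\rangle\langle1|\otimes\mathcal A_\eta \tag{1}$$
of two amplitude damping channels as a candidate for additivity without degradability; see also [10]. Their interest was in the parameters where one branch dominates. We look at the place where the antidegradable branch stops dominating, and ask how the capacity emerges from zero.

Assume $0<\eta<\frac12<\gamma\le1$, and put
$$a=1-2\eta,\qquad b=2\gamma-1,\qquad p_c=\frac b{a+b}\min\Big\{1,\frac{1-a^2}{1-ab}\Big\},\qquad \delta=p-p_c .$$
Our bounds show that the capacity is positive exactly when $\delta>0$. On the line $\gamma+\eta=1$ the channel is then degradable [1], and its capacity is $2\delta\,\mathcal Q(\mathcal A_\eta)$. Our main results concern the two sides of this line, with $\gamma,\eta$ fixed and $\delta\downarrow0$.

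First, for $\gamma+\eta>1$ we find the leading term of the regularized capacity (Theorem V.1). In nats,
$$\mathcal Q(\Phi_{p,\gamma,\eta})=c_*\sqrt{\frac{(a+b)^3}{ab(b-a)}}\;\delta^{3/2}+O(\delta^2),\qquad c_*\approx0.657 .$$
This covers the channel of [7], which is the case $\gamma=1$. The code extends their two-letter input to about $\delta^{-1/2}$ letters. The converse combines the telescoping argument of [12], [13] with the Helton–Vinnikov theorem and a variant of Frenkel's integral formula [14].

Second, for $\gamma+\eta<1$ we prove (Theorem V.2)
$$\delta^{C}\le\mathcal Q(\Phi_{p,\gamma,\eta})\le C\delta^3,\qquad C=C(\gamma,\eta).$$
No fixed block length gives a positive rate here once $\delta$ is small (Proposition V.3). The construction behind the lower bound applies to other channels too. It upgrades a log-singularity to a polynomial rate, provided that the receiver and the environment never both detect the perturbation and two parameters stay bounded below (Corollary III.4).

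Section II fixes notation. Section III gives the general code, Section IV the upper bounds, and Section V the behavior near threshold. Two technical proofs are deferred to the appendices.

## II. Preliminaries

### A. Quantum channels and coherent information

Channels are finite dimensional and logarithms are natural. An isometry $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ generates a channel $\mathcal N$ and its complement $\mathcal N^c$. We write $I_c(\rho,\mathcal N)=S(B)-S(E)$ and $\mathcal Q^{(1)}=\max_\rho I_c$. The binary entropy is $h$, and $Z_-\ge0$ is the negative part of a Hermitian operator $Z$.

We use three published results.

1. **Continuity** [17]. If $R$ is a qubit and two states of $RB$ are at trace distance $t$, their conditional entropies $S(R|B)$ differ by at most an absolute constant times $\sqrt t$.
2. **The Lax conjecture** [15], [16]. Let $P(z,w,x)$ be a real homogeneous polynomial of degree $m$ with $P(1,0,0)=1$, whose roots in $z$ are real for all real $w,x$. Then $P=\det(zI-w\sigma-xH)$ for some real symmetric $m\times m$ matrices $\sigma,H$.
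3. **Contraction** [18], [19]. The contraction coefficient of a channel for relative entropy is at most that for trace distance. The latter is attained on a pair of orthogonal pure states.

### B. Flagged mixtures of amplitude damping channels

The channel $\mathcal A_\gamma$ is generated by $|0\rangle\mapsto|00\rangle$ and $|1\rangle\mapsto\sqrt\tau|10\rangle+\sqrt{1-\tau}|01\rangle$, where $\tau=1-\gamma$. We call $x=2\tau-1$ its *bias*. The complement is amplitude damping with bias $-x$.

In $\Phi=\Phi_{p,\gamma,\eta}$ both outputs receive the flag. The bias is a random variable $X$, equal to $a$ with probability $p$ and to $-b$ otherwise. Throughout, $0<a<1$ and $0<b\le1$. Set
$$m_j=\mathbb E X^j,\qquad p_1=\frac b{a+b},\qquad p_2=\frac{b(1-a^2)}{(a+b)(1-ab)} .$$
Then $m_1=(a+b)(p-p_1)$ and $p_c=\min\{p_1,p_2\}$. The conditions $\gamma+\eta>1$, $b>a$ and $p_1<p_2$ are equivalent. For $y>1$, direct calculation gives
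$$k(y):=\mathbb E\frac{2X}{y^2-X^2}=2(a+b)\,\frac{(p-p_1)(y^2-1)+(1-ab)(p-p_2)}{(y^2-a^2)(y^2-b^2)} . \tag{2}$$

The capacity is nondecreasing in $p$, because the receiver can degrade $\mathcal A_\eta$ to $\mathcal A_\gamma$. In statements about $\Phi$, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\gamma,\eta$, and may change from line to line.

## III. General construction of codes from log-singularities

### A. Probes and path codes

**Definition III.1.** Let $\mathcal M$ be generated by $V$. A *$(\Lambda,\varepsilon)$-probe* consists of orthonormal vectors $\Omega,\xi$ in the range of $V$ and operators $T_0,T_1$ on $\mathcal H_B$. With $\xi_j=T_j^\dagger\Omega$, we require:

1. The vectors $\Omega,\xi_0,\xi_1$ are orthonormal, and $\alpha=\langle\xi_0,\xi\rangle$ and $\beta=\langle\xi_1,\xi\rangle$ are nonnegative.
2. For every $\zeta\in\{\Omega,\xi,\xi_0,\xi_1\}$,
$$\|T_0\zeta\|\le\Lambda,\qquad \|T_1\zeta-\langle\xi_1,\zeta\rangle\Omega\|\le\varepsilon .$$

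These conditions force $\Lambda\ge1$ and $\alpha^2+\beta^2\le1$.

Think of $\Omega$ as a background and of $\xi$ as a particle. The receiver detects the component $\xi_1$ without false alarms, since $T_1\Omega\approx0$. The component $\xi_0$ is hidden in the noise of the background. Our code sends a chain of particles and lets the first one that is not hidden decide whether the transmission succeeds. The success probability approaches $\beta^2/(1-\alpha^2)$, which exceeds $\frac12$ when $\alpha^2+2\beta^2>1$.

**Theorem III.2.** *Let $L\ge1$ and $K\ge2$ be integers, and suppose that $\mathcal M$ has a $(\Lambda,\varepsilon)$-probe with $\varepsilon\le K^{-2}$. Put*
$$P=\beta^2\sum_{t=1}^{L}\alpha^{2(t-1)},\qquad r=(4\Lambda)^LK^{-1/2}.$$
*Then, with an absolute constant $C_0$,*
$$\mathcal Q^{(1)}\big(\mathcal M^{\otimes LK^2}\big)\ge(2P-1)\ln2-C_0\sqrt{Lr}.$$

*Proof.* **Encoding.** Arrange the uses in $L$ layers, each with $K^2$ sites $(i,j)$, where $1\le i,j\le K$. For a unit vector $\zeta\perp\Omega$, let $\zeta^{ij}$ be the vector of one layer that equals $\zeta$ at $(i,j)$ and $\Omega$ elsewhere. Let $T^{ij}$ denote $T$ acting at $(i,j)$, and let $\boldsymbol\Omega=\Omega^{\otimes K^2}$. Define unit vectors recursively by
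$$\Psi_i[\,]=1,\qquad \Psi_i[\zeta_1,\dots,\zeta_s]=K^{-1/2}\sum_j\zeta_1^{ij}\otimes\Psi_j[\zeta_2,\dots,\zeta_s].$$
Each is a uniform superposition of the paths that start at $i$. The $L$-layer vectors $\Psi_x=\Psi_x[\xi,\dots,\xi]$, for $x=1,2$, are orthonormal and lie in the range of $V^{\otimes LK^2}$. Their preimages are our codewords.

**A decoding operator.** For $1\le t\le L$, define an operator on the receiver's systems by
$$Z_t=K^{-(t-1)/2}\sum_{j_0=1}^2\ \sum_{j_1,\dots,j_t}|j_0\rangle|j_t\rangle\otimes T_0^{j_0j_1}\otimes\cdots\otimes T_0^{j_{t-2}j_{t-1}}\otimes T_1^{j_{t-1}j_t}\otimes I .$$
The kets are new registers, and $I$ acts on the layers after $t$. Let $Z=\sum_t|t\rangle\otimes Z_t$. For $\zeta_1,\dots,\zeta_L\in\{\xi,\xi_0,\xi_1\}$, we claim that
$$\Big\|Z_t\Psi_x[\zeta_1,\dots,\zeta_L]-\langle\xi_1,\zeta_t\rangle\prod_{s<t}\langle\xi_0,\zeta_s\rangle\;|x\rangle\otimes\Theta_t\Big\|\le\frac{\sqrt2\,(4\Lambda)^{t-1}}{\sqrt K}, \tag{3}$$
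where $\Theta_t$ is the unit vector
$$\Theta_t=K^{-1/2}\sum_j|j\rangle\otimes\boldsymbol\Omega^{\otimes t}\otimes\Psi_j[\zeta_{t+1},\dots,\zeta_L].$$

To prove (3), consider $K\times K$ arrays $G$ of vectors, with norm $\|G\|=\max_{i',i}\|G_{i'i}\|$. The layers from $t$ onwards give the array
$$G_{i'i}=K^{-1/2}\sum_{j,j'}|j'\rangle\otimes T_1^{i'j'}\zeta_t^{ij}\otimes\Psi_j[\zeta_{t+1},\dots,\zeta_L].$$
By condition 2, $T_1^{i'j'}\zeta_t^{ij}$ is within $\varepsilon$ of $\delta_{i'i}\delta_{j'j}\langle\xi_1,\zeta_t\rangle\boldsymbol\Omega$. Making this replacement changes $G$ by at most $K^{3/2}\varepsilon\le K^{-1/2}$. The resulting array has the form $\delta_{i'i}\Theta$ with $\|\Theta\|\le1$.

An earlier layer carrying $\zeta$ acts on arrays by
$$(\mathcal SG)_{i'i}=\frac1K\sum_{j,j'}T_0^{i'j'}\zeta^{ij}\otimes G_{j'j}.$$
This map has two properties.

*(a) $\|\mathcal SG\|\le3\Lambda\|G\|$.* Both $T_0\Omega$ and $\zeta$ are orthogonal to $\Omega$. Hence two terms with $(i',j')\ne(i,j)$ are orthogonal unless they involve the same unordered pair of sites. Each pair occurs at most twice, so these terms contribute at most $\sqrt2\Lambda\|G\|$. There are at most $K$ other terms, and they contribute at most $\Lambda\|G\|$.

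*(b) If $G_{j'j}=\delta_{j'j}\Theta$ with $\|\Theta\|\le1$, then $\mathcal SG$ is within $\Lambda K^{-1/2}$ of $\delta_{i'i}\langle\x_0,\zeta\rangle\boldsymbol\Omega\otimes\Theta$, where $\x_0=\xi_0$.* Each entry of the difference is $1/K$ times a sum of $K$ orthogonal vectors of norm at most $\Lambda$. For $i'=i$ this uses $T_0\zeta-\langle\xi_0,\zeta\rangle\Omega\perp\Omega$.

By induction, the error after adding $s$ layers is at most $(4\Lambda)^sK^{-1/2}$. The two possible values of $j_0$ give the factor $\sqrt2$ in (3).

**A physical decoder.** From now on take all the tail vectors in $\Theta_t$ to be $\xi$, and set
$$v_x=|x\rangle\otimes\sum_t\alpha^{t-1}\beta\,|t\rangle\otimes\Theta_t,\qquad\|v_x\|^2=P .$$
Summing the squares of the errors in (3) gives $\|Z\Psi_x-v_x\|\le r$. Also,
$$Z_t^\dagger(|x\rangle\otimes\Theta_t)=\Psi_x[\xi_0,\dots,\xi_0,\xi_1,\xi,\dots,\xi]$$
exactly, with $\xi_1$ in position $t$. Apply (3) to this vector. Since $\xi_0\perp\xi_1$, its leading coefficient under $Z_{t'}$ is $\delta_{tt'}$. Therefore $\|ZZ^\dagger v_x-v_x\|\le Lr$.

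Let $g(\lambda)=\min\{1,\lambda^{-1/2}\}$ and $Z'=g(ZZ^\dagger)Z$. This is a contraction on the receiver's side. Since $0\le g\le1$ and $|g(\lambda)-1|\le|\lambda-1|$,
$$\|Z'\Psi_x-v_x\|\le r+Lr\le2Lr .$$

The receiver applies a two-outcome instrument whose successful outcome has Kraus operator $Z'$. On success he keeps the qubit $x$, and otherwise he outputs an erasure symbol. Feed half of a maximally entangled pair into this scheme. The successful block of the final state is within $4Lr$ in trace norm of $P$ times the maximally entangled state. The erasure block is determined by it, because the reference marginal is $I/2$.

The final state is thus within trace distance $4Lr$ of the Choi state of an erasure channel with transmission probability $P$. That state has coherent information $(2P-1)\ln2$. Continuity and data processing complete the proof. ∎

### B. Probes from collective operators

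We obtain probes from the Holstein–Primakoff limit [20], which also underlies [8]. Fix orthonormal vectors $\omega,u$ in the range of the isometry $V$ of a channel $\mathcal N$.

Let $\mathcal F$ be the bosonic Fock space over $\omega^\perp\subset\mathcal H_B\otimes\mathcal H_E$, with annihilation operators $\hat a(v)$ and number operator $\hat N$. Let $\mathcal F_u$ be the subspace in which only the mode $u$ is occupied. Call an operator $O$ *centered* if $\langle\omega,O\omega\rangle=0$, and for such $O$ put
$$\hat F(O)=\hat a^\dagger(O\omega)+\hat a(O^\dagger\omega).$$
Then $\hat F(O)^\dagger=\hat F(O^\dagger)$ and $[\hat F(O),\hat F(O')]=\langle\omega,[O,O']\omega\rangle$.

**Proposition III.3.** *Let $\Omega,\xi\in\mathcal F_u$ be unit vectors of even and odd particle number, respectively. Let $O_0,O_1$ be centered operators on $\mathcal H_B$. Suppose that $\Omega$, $\xi$ and $T_j=\hat F(O_j)$ satisfy conditions 1 and 2 of Definition III.1 with $\varepsilon=0$, and that*
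$$\|O_0\|,\ \ \|O_1\|,\ \ \|(\hat N+1)^3\Omega\|,\ \ \|(\hat N+1)^3\xi\|,\ \ 1/\beta\ \le\ \Gamma .$$
*If $\alpha^2+2\beta^2\ge1+\Delta$ with $0<\Delta\le\frac12$, then $\mathcal Q(\mathcal N)\ge\Delta^{C}$, where $C$ depends only on $\Gamma$.*

*Proof.* Constants in this proof depend only on $\Gamma$. Identify the symmetric subspace of $(\mathcal H_B\otimes\mathcal H_E)^{\otimes n}$ with the part $\hat N\le n$ of $\mathcal F$. The receiver's operator $n^{-1/2}\sum_{i=1}^nO^{(i)}$ acts there as
$$\hat F_n(O)=\hat a^\dagger(O\omega)\hat R+\hat R\,\hat a(O^\dagger\omega)+n^{-1/2}\,\widehat{O_\perp},\qquad \hat R=(1-\hat N/n)_+^{1/2}.$$
Here $\widehat{O_\perp}$ is the second quantization of the compression of $O$ to $\omega^\perp$. Since $0\le1-\hat R\le(\hat N/n)^{1/2}$, we have for $j=0,1$
$$\big\|(\hat N+1)^j\big(\hat F_n(O)-\hat F(O)\big)v\big\|\le C\|O\|\,n^{-1/2}\big\|(\hat N+1)^{j+1}v\big\| . \tag{4}$$

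Truncate $\Omega$ and $\xi$ to $\hat N\le n$ and normalize them. They remain orthogonal by parity. They lie in $\operatorname{span}\{\omega,u\}^{\otimes n}$, hence in the range of $V^{\otimes n}$. Replace $\hat F$ by $\hat F_n$.

Every vector in Definition III.1 arises by applying at most two field operators to $\Omega$ or $\xi$. By (4) and the moment bounds, each changes by $O(n^{-1/2})$. Gram–Schmidt and a choice of phases restore condition 1 exactly. This replaces $T_0,T_1$ by linear combinations of $I,T_0,T_1$ and, apart from the phases, introduces errors of the same order. So for large $n$, the channel $\mathcal N^{\otimes n}$ has a $(C,Cn^{-1/2})$-probe whose weights are within $Cn^{-1/2}$ of $\alpha,\beta$.

We have $2\beta^2/(1-\alpha^2)-1\ge\Delta$ and $\alpha^2\le1-\Gamma^{-2}$. Choose the parameters of Theorem III.2 in the following order.

- Take $L=O(\ln(1/\Delta))$ so that the limiting weights give $2P-1\ge\Delta/2$.
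- Take $K=\Delta^{-O(1)}$ so that $C_0\sqrt{Lr}\le\Delta/20$.
- Take $n=\Delta^{-O(1)}$ so that $Cn^{-1/2}\le K^{-2}$ and the actual weights give $2P-1\ge\Delta/4$.

Theorem III.2 gives $\mathcal Q(\mathcal N)\ge\Delta/(10\,nLK^2)\ge\Delta^C$. ∎

The simplest application takes $\Omega$ to be the vacuum.

**Corollary III.4.** *Let $\phi,\psi$ be orthonormal inputs of $\mathcal N$. Let $\Pi_B,\Pi_E$ project onto the supports of the two outputs of $\phi$, and let $\lambda$ be the smallest nonzero eigenvalue of these outputs. Put*
$$r_B=\|(\Pi_B^\perp\otimes I)V\psi\|^2,\qquad r_E=\|(I\otimes\Pi_E^\perp)V\psi\|^2 .$$
*Suppose that $(\Pi_B^\perp\otimes\Pi_E^\perp)V\psi=0$ and $r_B-r_E\ge\Delta$, where $0<\Delta\le\frac12$. Then $\mathcal Q(\mathcal N)\ge\Delta^C$, where $C$ depends only on positive lower bounds for $\lambda$ and $r_B$.*

The numbers $r_B,r_E$ are the two log-singularity rates of the perturbation of $\phi$ by $\psi$. The one-letter argument of [6] guarantees only $e^{-O(1/\Delta)}$ from the same data.

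*Proof.* Let $\omega=V\phi$ and $u=V\psi$, and put $u_0=(\Pi_B\otimes\Pi_E)u$ and $u_1=(\Pi_B^\perp\otimes\Pi_E)u$. These two vectors are orthogonal to each other and to $\omega$, with squared norms $1-r_B-r_E$ and $r_B$.

The Schmidt decomposition of $\omega$ gives operators on $\mathcal H_B$ with $O_j^\dagger\omega=u_j/\|u_j\|$, $\|O_j\|\le\lambda^{-1/2}$ and $O_1\omega=0$. Apply Proposition III.3 with $\Omega$ the vacuum and $\xi=\hat a^\dagger(u)\Omega$. Here $\alpha^2+2\beta^2=1+r_B-r_E$. If $u_0=0$, run the same proof with $L=1$, in which case $T_0$ is never used. ∎

## IV. Upper bounds for flagged mixtures of amplitude damping channels

### A. An integral representation of coherent information

Write a state of a qubit $A$ and a system $U$ as a $2\times2$ block matrix $(\rho_{ij})$. For $x\ge-1$ and $\tau=(1+x)/2$, let
$$\rho_U(x)=\begin{pmatrix}\rho_{00}+(1-\tau)\rho_{11}&\sqrt\tau\,\rho_{01}\\ \sqrt\tau\,\rho_{10}&\tau\rho_{11}\end{pmatrix}.$$
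For $|x|\le1$ this is the state after amplitude damping with bias $x$. For $x>1$ it is Hermitian but need not be positive. Define
$$f_U(x)=S(\rho_U(x))-S(\rho_U(-x))\quad(|x|\le1),\qquad \nu_U(y)=\operatorname{Tr}\rho_U(y)_-\quad(y\ge0).$$
A partial trace cannot increase the trace of the negative part, so
$$\nu_U\le\nu_{UW}. \tag{5}$$

**Lemma IV.1.** *Suppose the state of $AUU'$ is pure. Then, for $|x|\le1$,*
$$f_U(x)=\int_1^\infty\frac{2x}{y^2-x^2}\,\big(\nu_{U'}(y)-\nu_U(y)\big)\,dy . \tag{6}$$
*Moreover, $\nu_U(y)=\int(y-v)_+\,d\mu_U(v)$, and likewise for $U'$. Here $\mu_U,\mu_{U'}$ are positive measures on $[1,\infty)$ with the same mass, at most $\frac12$, and $\int v\,d(\mu_U+\mu_{U'})\le1$.*

The proof is in Appendix A.

**Proposition IV.2.** *For every $n$ and every input $\rho$ of $\Phi^{\otimes n}$,*
$$\frac1nI_c(\rho,\Phi^{\otimes n})=\int_1^\infty k(y)w(y)\,dy,\qquad w(y)=\int(y-v)_+\,d(\mu-\mu')(v)\ \ge0 .$$
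*Here $\mu,\mu'$ are positive measures on $[1,\infty)$ with the same mass, at most $\frac12$, and $\int v\,d(\mu+\mu')\le1$.*

*Proof.* Purify $\rho$ by $R$, and apply the isometry of $\Phi$ to every use except the $i$th. Let $U_i=E_{<i}B_{>i}$ and $U_i'=B_{<i}E_{>i}$. The state of $A_iU_iU_i'R$ is pure. Telescoping in the two opposite orders gives
$$I_c(\rho,\Phi^{\otimes n})=\sum_i\mathbb Ef_{U_i}(X)=\sum_i\mathbb Ef_{U_i'}(X).$$
Average these two expressions and apply Lemma IV.1. This gives the formula with
$$w=\frac1{2n}\sum_i\big[(\nu_{RU_i}-\nu_{U_i})+(\nu_{RU_i'}-\nu_{U_i'})\big],$$
which is nonnegative by (5). Take $\mu$ and $\mu'$ to be the corresponding averages of the measures in the lemma. ∎

### B. Bounds near the threshold

Define
$$c_*=\frac{4\sqrt2}3\max_{0<s<1/2}\sqrt{\frac{h'(s)^3}{h'''(s)}},\qquad h'(s)=\ln\frac{1-s}s,\qquad h'''(s)=\frac1{s^2}-\frac1{(1-s)^2}.$$
The ratio tends to zero at both endpoints, so the maximum is attained. Numerically, it occurs at $s\approx0.154$ and $c_*\approx0.657$.

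**Proposition IV.3.**

1. *If $p\le p_c$, then $\mathcal Q(\Phi)=0$.*
2. *If $b>a$ and $m_1>0>m_3$, then $\mathcal Q(\Phi)\le c_*\,m_1^{3/2}\,|m_3|^{-1/2}$.*
3. *If $b<a$ and $\delta>0$ is small, then $\mathcal Q(\Phi)\le C\delta^3$.*

*Proof.* For 1), formula (2) gives $k\le0$, and Proposition IV.2 applies.

For 3), we have $\delta=p-p_2$, while $p-p_1$ is negative and bounded away from zero. By (2), $k\le C\delta$ everywhere, and $k(y)\le0$ for $y\ge1+C\delta$. Since $0\le w(y)\le(y-1)/2$, the integral is at most $C\delta^3$.

For 2), the inequality $a<b$ gives $m_{2j+1}\le b^{2j-2}m_3\le0$ for $j\ge1$. Expanding $k$ in powers of $1/y$ therefore gives $k(y)\le2m_1y^{-2}-2|m_3|y^{-4}$. Since $\mu$ and $\mu'$ have equal mass, integration yields
$$\int kw\,dy\le\int g\,d(\mu-\mu'),\qquad g(v)=-2m_1\ln v-\frac{|m_3|}{3v^2}.$$
Let
$$\theta=\sup_{0<v\le v'}\frac{g(v)-g(v')}{v+v'} .$$
Substituting $v=s/z$ and $v'=(1-s)/z$ gives
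$$\theta=\max_{0<s<1/2,\ z>0}\Big[2m_1h'(s)\,z-\tfrac13|m_3|\,h'''(s)\,z^3\Big]=c_*\,m_1^{3/2}|m_3|^{-1/2}. \tag{7}$$

Put $\varphi(v)=\sup_{0<t\le v}(g(t)-\theta t)$. The definition of $\theta$ gives
$$g(v)-\theta v\le\varphi(v)\le g(v)+\theta v .$$
The derivative $g'$ decreases from $+\infty$ as long as it is positive, and it remains negative afterwards. Hence $\varphi'=(g'-\theta)_+$, so $\varphi$ is concave and eventually constant. It follows that
$$\varphi(v)=\text{const}-\int(y-v)_+|\varphi''(y)|\,dy .$$
Since $w\ge0$, we obtain $\int\varphi\,d(\mu-\mu')\le0$. Finally,
$$\int g\,d(\mu-\mu')\le\int\varphi\,d(\mu-\mu')+\theta\int v\,d(\mu+\mu')\le\theta .$$
The bound is uniform in $n$, so it holds for $\mathcal Q(\Phi)$. ∎

## V. Quantum capacity near the threshold

### A. The region $\gamma+\eta>1$

**Theorem V.1.** *Fix $0<\eta<\frac12<\gamma\le1$ with $\gamma+\eta>1$. As $\delta=p-p_c\downarrow0$,*
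$$\mathcal Q(\Phi_{p,\gamma,\eta})=c_*\sqrt{\frac{(a+b)^3}{ab(b-a)}}\;\delta^{3/2}+O(\delta^2).$$

*Proof.* Here $m_1=(a+b)\delta$ and $m_3=-ab(b-a)+O(\delta)$. Proposition IV.3 gives the upper bound.

For the lower bound, let $(s,z)$ attain (7). Then $s$ is a constant and $z$ has order $\delta^{1/2}$. Set $n=\lceil s/z\rceil$. Let $|W\rangle$ be the uniform superposition of the $n$ strings of Hamming weight one, and use the input
$$\rho=(1-2s)\,|0^n\rangle\langle0^n|+2s\,|W\rangle\langle W| .$$
Given the flags, let $\bar X$ be the average of the $n$ biases. The receiver's state has eigenvalues $s+s\bar X$ and $1-s-s\bar X$, and all others vanish. The environment has the same spectrum with $-\bar X$ in place of $\bar X$. Thus
$$I_c(\rho,\Phi^{\otimes n})=\mathbb E\big[h(s+s\bar X)-h(s-s\bar X)\big].$$

Uniformly for $|x|\le1$,
$$h(s+sx)-h(s-sx)=2sh'(s)\,x+\tfrac13s^3h'''(s)\,x^3+\tfrac1{60}s^5h^{(5)}(s)\,x^5+O(x^6).$$
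The biases are independent and bounded, with mean $m_1=O(n^{-2})$. Consequently
$$\mathbb E\bar X^3=m_3n^{-2}+O(n^{-3}),\qquad \mathbb E\bar X^5=O(n^{-3}),\qquad\mathbb E\bar X^6=O(n^{-3}).$$
Therefore
$$\frac1nI_c(\rho,\Phi^{\otimes n})=2m_1h'(s)\,\frac sn-\frac13|m_3|\,h'''(s)\Big(\frac sn\Big)^3+O(n^{-4}).$$
Since $s/n=z+O(\delta)$, this equals $\theta+O(\delta^2)$, with $\theta$ as in (7). ∎

### B. The region $\gamma+\eta<1$

In this region $m_1<0$ near the threshold, so the receiver gets less than half of the excitations on average. The useful log-singularity appears around a squeezed collective state.

**Theorem V.2.** *Fix $0<\eta<\frac12<\gamma$ with $\gamma+\eta<1$. There is $C=C(\gamma,\eta)$ such that, for all sufficiently small $\delta=p-p_c>0$,*
$$\delta^C\le\mathcal Q(\Phi_{p,\gamma,\eta})\le C\delta^3 .$$

*Proof.* The upper bound is in Proposition IV.3. For the lower bound we verify the hypotheses of Proposition III.3.

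**Step 1: two lowering operators.** Let $V:\mathbb C^2\to\mathbb C^4\otimes\mathbb C^4$ generate $\Phi$, and let $\tau=(1+X)/2\in(0,1)$ be the transmissivity specified by the flag. Let $J_B$ act on the receiver's qubit as $\tau^{-1/2}|0\rangle\langle1|$, controlled by the flag. Define $J_E$ on the environment in the same way, with $1-\tau$ in place of $\tau$. Then
$$J_BV=J_EV=V|0\rangle\langle1| .$$
Choose
$$\omega=\tfrac12V(\sqrt3|0\rangle+|1\rangle),\qquad u=\tfrac12V(-|0\rangle+\sqrt3|1\rangle).$$
The vector $\omega$ has Schmidt rank four, since each branch gives a qubit state of determinant $\tau(1-\tau)/16$.

Both centered operators $\tilde J_B=J_B-\sqrt3/4$ and $\tilde J_E=J_E-\sqrt3/4$ satisfy
$$\tilde J\omega=-\tfrac14u,\qquad\langle\omega,\tilde Ju\rangle=\tfrac34 .$$
The receiver's qubit is excited with probability $\tau/4$ in each branch. Hence
$$\kappa_B:=[\hat F(\tilde J_B),\hat F(\tilde J_B)^\dagger]=\mathbb E\frac1\tau-\frac12,\qquad \kappa_E:=[\hat F(\tilde J_E),\hat F(\tilde J_E)^\dagger]=\mathbb E\frac1{1-\tau}-\frac12 .$$

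**Step 2: the background and the particle.** On $\mathcal F_u$, both $\hat F(\tilde J_B)$ and $\hat F(\tilde J_E)$ act as $\hat d/\sqrt2$, where
$$\hat d=\frac{3\hat a(u)-\hat a^\dagger(u)}{\sqrt8},\qquad[\hat d,\hat d^\dagger]=1 .$$
Let $\Omega$ be the normalized vector proportional to $\exp(\hat a^\dagger(u)^2/6)$ applied to the vacuum. Then $\hat d\,\Omega=0$. Put $\xi=\hat d^\dagger\Omega$. These are unit vectors of even and odd particle number. Their number distributions have exponential tails and do not depend on $p$.

Set
$$T_1=\kappa_B^{-1/2}\hat F(\tilde J_B),\qquad \xi_1=T_1^\dagger\Omega,\qquad \xi_E=\kappa_E^{-1/2}\hat F(\tilde J_E)^\dagger\Omega .$$
Then $T_1\Omega=0$, the vectors $\xi_1,\xi_E$ have unit norm, and
$$\beta=\langle\xi_1,\xi\rangle=(2\kappa_B)^{-1/2},\qquad\beta_E:=\langle\xi_E,\xi\rangle=(2\kappa_E)^{-1/2}.$$

**Step 3: the hidden component.** The space $\mathcal K=\{\hat a^\dagger(v)\Omega:v\in\omega^\perp\}$ has dimension 15 and is orthogonal to $\Omega$. Since $\hat a(u)\Omega=\frac13\hat a^\dagger(u)\Omega$, it contains $\xi$, and every centered $O$ satisfies
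$$\hat F(O)\Omega=\hat a^\dagger\big(O\omega+\tfrac13\langle\omega,Ou\rangle u\big)\Omega\ \in\mathcal K . \tag{8}$$
For $\zeta\in\mathcal K$, commuting $T_1$ past the creation operator shows that $T_1\zeta$ is a multiple of $\Omega$. Thus $T_1\zeta=\langle\xi_1,\zeta\rangle\Omega$.

Restrict the map (8) to the 15-dimensional space of centered operators on $\mathcal H_B$. If $\hat F(O)\Omega=0$, then $O\omega$ is a multiple of $u$. Since $\omega$ has full Schmidt rank, $O$ is then a multiple of $\tilde J_B$. So the image $\mathcal K_B$ has dimension 14.

The receiver's fields commute with $\hat F(\tilde J_E)$, which annihilates $\Omega$. Hence $\xi_E\perp\mathcal K_B$, and $\mathcal K=\mathcal K_B\oplus\mathbb C\xi_E$. As $\xi_1\in\mathcal K_B$, we can write
$$\xi=\alpha\xi_0+\beta\xi_1+\beta_E\xi_E,\qquad\alpha^2=1-\beta^2-\beta_E^2,$$
with a unit vector $\xi_0\in\mathcal K_B$ orthogonal to $\xi_1$. Here $\alpha>0$, because Jensen's inequality gives $\beta^2<\mathbb E\tau$ and $\beta_E^2<\mathbb E(1-\tau)$.

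Choose a centered $O_0$ on $\mathcal H_B$, of least Hilbert–Schmidt norm, with $\hat F(O_0)^\dagger\Omega=\xi_0$. The map (8) depends continuously on $p$ and has constant rank. So $\|O_0\|$ is bounded near $p_c\in(0,1)$, as are $\|\tilde J_B\|$ and $1/\beta$.

**Step 4: the gain.** Since $\kappa_E-\kappa_B=\mathbb E\frac{4X}{1-X^2}=2k(1)$, formula (2) gives
$$\alpha^2+2\beta^2-1=\beta^2-\beta_E^2=\frac{k(1)}{\kappa_B\kappa_E}\ge c\,\delta .$$
Proposition III.3 now applies with $\Delta=c\delta$ and with $\Gamma$ independent of $\delta$. ∎

Together with Proposition IV.3, monotonicity in $p$, and the degradable case $a=b$, these theorems show that $\mathcal Q(\Phi)>0$ exactly when $p>p_c$.

### C. Failure of weak additivity

**Proposition V.3.** *Fix $0<\eta<\frac12<\gamma\le1$, and let $\delta>0$ be sufficiently small.*

1. *If $\gamma+\eta>1$, then $\mathcal Q^{(1)}(\Phi)\le e^{-c/\delta}$.*
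2. *If $\gamma+\eta<1$, then $\mathcal Q^{(1)}(\Phi^{\otimes n})=0$ for every $n\le c\ln(1/\delta)$.*

The proof is in Appendix B. In both regions, weak additivity therefore fails just above the threshold. Part 2 is a quantitative analogue, for this family, of the unbounded block lengths found in [5].

## VI. Conclusion and open problems

For $0<\eta<\frac12<\gamma\le1$, the capacity of the flagged mixture emerges from zero in three different ways. It grows linearly when $\gamma+\eta=1$, and with exponent $3/2$ when $\gamma+\eta>1$. When $\gamma+\eta<1$ it grows at most cubically, but still at least polynomially. Off the line $\gamma+\eta=1$, the one-letter coherent information gives a vanishing fraction of the capacity.

We have not determined the exponent when $\gamma+\eta<1$. The exponent in our lower bound is large and depends on the channel, because the width of the path code must overcome the noise accumulated along the hidden particles. It would be interesting to know whether this dependence is real.

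It is also open whether Corollary III.4 survives when both outputs can detect the perturbation simultaneously. Finally, channels with zero capacity need not be antidegradable or PPT [11], and one can ask how the capacity grows near such channels in general.

## Appendix A. Proof of Lemma IV.1

**Reduction to a Hermitian pencil.** Pad $U$ and $U'$ to equal dimensions. For $x>-1$, conjugation by $\operatorname{diag}(1,\sqrt\tau)$ turns $\rho_U(x)$ into a matrix $M_0+xM_1$, where
$$M_1=\frac12\begin{pmatrix}-\rho_{11}&0\\ \rho_{10}&\rho_{11}\end{pmatrix}.$$
For $|x|\le1$, the states $\rho_U(x)$ and $\rho_{U'}(-x)$ are complementary marginals of a pure state, so they have the same spectrum. Their characteristic polynomials are polynomial in $x$. Hence $M_0+xM_1$ has the spectrum of $\rho_U(x)$ for all $x\ge-1$, and that of $\rho_{U'}(-x)$ for all $x\le1$.

In particular, its spectrum is real for every real $x$. The spectrum of $M_1$ is real and symmetric about zero. The Lax conjecture, applied to $\det(zI-wM_0-xM_1)$, gives real symmetric $\sigma,H$ such that:

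- $\operatorname{Tr}\sigma=1$ and $\sigma\pm H\ge0$;
- the spectrum of $H$ is symmetric, and $\operatorname{Tr}H_-=q/2$, where $q=\operatorname{Tr}\rho_{11}$;
- $f_U(x)=S(\sigma+xH)-S(\sigma-xH)$;
- $\nu_U(y)=\operatorname{Tr}(\sigma+yH)_-$ and $\nu_{U'}(y)=\operatorname{Tr}(\sigma-yH)_-$.

Since $\ker\sigma\subset\ker H$, we may restrict to the support of $\sigma$ and assume $\sigma>0$.

**The measures.** The function $\nu_U$ is convex and vanishes on $[0,1]$. If $\Pi_\pm$ are the positive and negative spectral projections of $H$, then
$$yq/2-\operatorname{Tr}\sigma\Pi_-\le\nu_U(y)\le yq/2 .$$
Its second derivative $\mu_U$ is thus a positive measure on $[1,\infty)$, with mass $q/2$ and first moment at most $\operatorname{Tr}\sigma\Pi_-$. The same holds for $U'$ with $\Pi_+$. This proves the second assertion, and it also gives
$$|\nu_{U'}(y)-\nu_U(y)|\le\min\{1,(y-1)/2\}\qquad(y\ge1). \tag{9}$$

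**The integral formula.** An eigenvalue of $\sigma+zH$ has the form $\lambda=\langle v,\sigma v\rangle+z\langle v,Hv\rangle$ for a unit vector $v$. For nonreal $z$, it follows that
$$\operatorname{Re}\lambda\le0\quad\Longrightarrow\quad \operatorname{Im}\lambda\ne0\ \text{ and }\ \operatorname{sign}\operatorname{Im}\lambda=-\operatorname{sign}(\operatorname{Re}z\,\operatorname{Im}z). \tag{10}$$
Thus $-\operatorname{Tr}(\sigma+zH)\ln(\sigma+zH)$, with the principal logarithm, is holomorphic outside the real cuts $|z|\ge1$. It has continuous boundary values from each side. The same is true of the resulting odd extension of $f_U$. By (10),
$$\operatorname{Im}f_U(\pm y+i0)=\pi\big(\nu_{U'}(y)-\nu_U(y)\big)\qquad(y\ge1).$$

As $|z|\to\infty$, the eigenvalues of $\sigma\pm zH$ are within $O(1)$ of those of the normal matrices $\pm zH$, counted with multiplicity. The spectrum of $H$ is symmetric, so the two lists can be paired at bounded distance. The sign in (10) is the same for $z$ and $-z$. Hence either the segment joining a pair avoids the negative real axis, or both eigenvalues are bounded. In either case their values of $\lambda\ln\lambda$ differ by $O(\ln|z|)$. So $f_U(z)=O(\ln|z|)$.

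Cauchy's formula for $f_U(z)/z$ now gives, for $0<|x|<1$,
$$\frac{f_U(x)}x=\int_1^\infty\big(\nu_{U'}(y)-\nu_U(y)\big)\Big[\frac1{y(y-x)}+\frac1{y(y+x)}\Big]dy .$$
This is (6). The endpoints $x=\pm1$ follow from (9) and dominated convergence. ∎

## Appendix B. Proof of Proposition V.3

**Part 1.** Let the input qubit have smaller eigenvalue $\epsilon$ and excitation probability $q$. The matrix $M_0+xM_1$ of Appendix A has trace one and determinant
$$\tau\epsilon(1-\epsilon)+\tau(1-\tau)q^2 .$$
For $3\le y\le5$, the negative part of this determinant at $x=-y$ exceeds that at $x=y$ by at least $\epsilon(1-\epsilon)$. Both are bounded. Hence the weight in Proposition IV.2 satisfies $w(y)\ge c\epsilon$ on $[3,5]$.

At $p=p_c$ we have $k\le0$, and $k\le-c$ on that interval, so $I_c\le-c\epsilon$. Increasing $p$ by $\delta$ adds at most $2\delta h(\epsilon)\le2\delta\epsilon\ln(e/\epsilon)$. Maximizing over $\epsilon$ proves the claim.

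**Part 2.** Let $\rho=\sum_j\lambda_j\phi_j$ be the spectral decomposition of an $n$-qubit input, with $\phi_j$ rank-one projections. Let $\lambda_1=1-\epsilon$ be the largest eigenvalue. Write $\chi(\mathbf x)$ for the Holevo information of this ensemble after amplitude damping with biases $\mathbf x$. It is nondecreasing in each coordinate, and
$$I_c(\rho,\Phi^{\otimes n})=\mathbb E\chi(\mathbf X)-\mathbb E\chi(-\mathbf X).$$
Put $M=\chi(a,\dots,a)$. Since $|X|\le a$, changing $p$ by $\delta$ changes $I_c$ by at most $2n\delta M$. It suffices to prove that $I_c\le-c^nM$ at $p=p_c$.

*Step 1: a nonnegative weight.* Fix all coordinates except one. Let $U$ denote the other outputs, $Y$ the ensemble label, and $W$ a system purifying $AUY$. Then $\chi(x)-\chi(-x)=f_U(x)-f_{UY}(x)$. By (5) and (6),
$$\chi(x)-\chi(-x)=\int_1^\infty\frac{2x\,w(y)}{y^2-x^2}\,dy,\qquad w=(\nu_{YW}-\nu_W)+(\nu_{UY}-\nu_U)\ge0 . \tag{11}$$
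At $p_c$ we have $k\le0$. So every term is nonpositive when $I_c$ is telescoped over the coordinates.

*Step 2: an influential coordinate.* An amplitude damping channel with positive transmissivity has a linear inverse of finite diamond norm. Its $n$th tensor power therefore reduces trace norms by a factor no smaller than $c^n$. Since $\|\phi_j-\rho\|_1\ge1$ for $j\ge2$, Pinsker's inequality gives $M\ge c^n\epsilon$.

Write $\mathcal A_{1-\eta}=\mathcal D\circ\mathcal A_\eta$, where $\mathcal D$ has transmissivity $\eta/(1-\eta)<1$. Under $\mathcal D^{\otimes n}$, any two pure inputs $\phi,\psi$ have outputs with root fidelity
$$\big\|(\mathcal D^c)^{\otimes n}(|\phi\rangle\langle\psi|)\big\|_1\ge c^n .$$
The contraction result of Section II gives $\chi(-a,\dots,-a)\le(1-c^n)M$. So for some $i$, the function $\chi_i(x)=\chi(-a,\dots,-a,x,a,\dots,a)$, with $x$ in position $i$, satisfies $\chi_i(a)-\chi_i(-a)\ge c^nM$. Its weight in (11) obeys
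$$\int_1^\infty w(y)\,y^{-2}\,dy\ge c^nM . \tag{12}$$

*Step 3: little weight lies near $y=1$.* Let $0<t\le\min\{\eta,\frac14\}$, and put
$$G=2^{-1/2}\operatorname{diag}\Big(1,\sqrt{\tfrac{1-t}{1-\eta}}\Big),\qquad\mathcal G=G\,\mathcal A_\eta(\cdot)\,G .$$
The matrix $G$ is a contraction. Comparing Kraus operators gives $t\,\mathcal G\le\mathcal A_t\le2\mathcal G$ in the completely positive order.

Let these maps act at coordinate $i$, with the other channels as in $\chi_i$. Operator monotonicity of the logarithm gives
$$D(\mathcal A_t\phi_j\|\mathcal A_t\rho)\le\ln\frac1t-2\operatorname{Tr}\mathcal G(\phi_j)\ln\mathcal G(\rho)\le\ln\frac1t+2D(\mathcal A_\eta\phi_j\|\mathcal A_\eta\rho)+2\ln(2^n+1).$$
For the last inequality, complete $G(\cdot)G$ to a channel with one extra output dimension and use data processing.

Use this bound for $j\ge2$. The term $j=1$ contributes at most $\lambda_1\ln(1/\lambda_1)\le\epsilon$ to the Holevo information. Since $\epsilon\le C^nM$, we obtain $\chi_i(1-2t)\le C^nM\ln(1/t)$.

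For $x=1-2t$ and $1\le y\le1+t$, the kernel in (11) is at least $1/(6t)$. Therefore
$$\int_1^{1+t}w(y)\,dy\le C^nM\,t\ln(1/t).$$
Choose $t=c_1^n$, with $c_1>0$ small enough that this is at most half of the right side of (12).

*Step 4: conclusion.* By (2), at $p_c$ we have $k(y)\le-c\,t\,y^{-2}$ for $y\ge1+t$. The background defining $\chi_i$ occurs in the telescoping sum with probability $p_c^{\,n-1}$. Hence
$$I_c\le p_c^{\,n-1}\int_1^\infty k(y)w(y)\,dy\le-c^nM .$$
Thus no input has positive coherent information when $2n\delta\le c^n$. Pure inputs have coherent information zero, which proves the claim. ∎

## References

[1] G. Smith and P. Wu, "Additivity of quantum capacities in simple non-degradable quantum channels," arXiv:2409.03927.

[2] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory* 51 (2005).

[3] D. DiVincenzo, P. Shor and J. Smolin, "Quantum-channel capacity of very noisy channels," *Phys. Rev. A* 57 (1998).

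[4] T. Cubitt et al., "Unbounded number of channel uses may be required to detect quantum capacity," *Nat. Commun.* 6 (2015).

[5] S. Bhalerao et al., "Single-letter quantum capacity of low-noise channels," arXiv:2612.22841.

[6] V. Siddhu, "Entropic singularities give rise to quantum transmission," *Nat. Commun.* 12 (2021).

[7] V. Siddhu and R. Griffiths, "Positivity and nonadditivity of quantum capacities using generalized erasure channels," arXiv:2003.00583.

[8] R. G. Ahmed et al., "Quantum capacity of qubit channels in Gaussian-land," arXiv:2612.35474.

[9] "How measurement timing shapes quantum capacity near threshold," arXiv:2612.31349.

[10] P. Belzig, L. Gao, G. Smith and P. Wu, "Reverse-type data processing inequality," arXiv:2411.19890.

[11] C. Zhu and X. Wang, "Quantum incapacity from observable shadows," arXiv:2607.24693.

[12] G. Smith, J. Smolin and A. Winter, "The quantum capacity with symmetric side channels," *IEEE Trans. Inf. Theory* 54 (2008).

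[13] A. Cross, K. Li and G. Smith, "Uniform additivity in classical and quantum information," *Phys. Rev. Lett.* 118 (2017).

[14] P. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum* 7 (2023).

[15] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Comm. Pure Appl. Math.* 60 (2007).

[16] A. Lewis, P. Parrilo and M. Ramana, "The Lax conjecture is true," *Proc. Amer. Math. Soc.* 133 (2005).

[17] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.* 347 (2016).

[18] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," *Commun. Math. Phys.* 405 (2024).

[19] M. B. Ruskai, "Beyond strong subadditivity? Improved bounds on the contraction of generalized relative entropy," *Rev. Math. Phys.* 6 (1994).

[20] T. Holstein and H. Primakoff, "Field dependence of the intrinsic domain magnetization of a ferromagnet," *Phys. Rev.* 58 (1940).
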